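# Learning Finite Lifted Policies without Goal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when finitely many demonstrations yield a symbolic policy that works for any number of objects. Chen, Hofmann, Klassen and McIlraith state such a guarantee under $C$-bounded goal independence: goals can be reached in any order, without undoing one another, by policies with at most $C$ states. We replace both the independence and the size bound by a condition on expected time. Suppose that from every reachable state some policy gains one goal, net, within $T$ expected steps. Then a single finite, memoryless set of first-order rules, learned from finite data, achieves $n$ goals within $(1+\varepsilon)Tn$ expected steps. Triply exponentially many rules in $T$ are sufficient and, in the worst case, necessary. We also settle the goal-independent case. The original statement fails on a domain with two actions. We repair it, reduce its dataset bound from $C^{NC}2^{O(C)}$ to $C^{(N-1)C}2^{O(C)}$ for action arity $N$, and prove that the exponent $N-1$ is optimal.

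## 1 Introduction

Symbolic policies let an agent trained on a few objects act among thousands. The BISON system of Chen et al. [1] learns such high-level (HL) policies by regressing goals through demonstrations and replacing objects with variables. Their Theorem 1 asserts that, for every domain and every $C$, some finite dataset yields a policy solving all problems with $C$-bounded goal independence ($\mathrm{GI}_C$).

This hypothesis excludes two common situations. An agent may have to undo one goal to reach another. It may also have to retry with new objects, so that its policy is large although its expected running time is small. The two situations interact: cutting off a long attempt can forfeit all the goals that were undone along the way.

We show that finite rule sets nevertheless handle both, and we determine how large they must be. Our contributions are as follows.

- **No independence and no bound on policy size.** Bounded expected time to the next net gain suffices for a finite memoryless policy, at a loss of a factor $1+\varepsilon$ in time (Theorem 1). The condition is also necessary for steady progress (Corollary 1).
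- **A corrected theorem with a smaller dataset.** No policy in BISON's format solves all $\mathrm{GI}_C$ problems (Proposition 1). A modified learner does, under a weaker hypothesis and with fewer demonstrations (Theorem 2). One policy covers both classes (Corollary 2).
- **Matching lower bounds.** The triple exponential and the exponent $N-1$ are unavoidable for conjunctive rules of any length, even with negation and inequality (Theorems 3 and 4).

| Hypothesis | Rules sufficient | Rules necessary in the worst case |
|---|---|---|
| $\mathrm{GI}_C$, as stated in [1] | $C^{NC}2^{O(C)}$ | no bound given |
| weak $\mathrm{GI}_C$ | $C^{(N-1)C}2^{O(C)}$ | $C^{(N-1-\delta)C}$ for each $\delta>0$ |
| expected time $T$ per net gain (memoryless, linear time) | $\exp\exp\exp O(T)$ | $\exp\exp\exp\Omega(T)$ |

## 2 Related Work

**Generalised Planning via Regression.** The closest results are Theorem 1 of [1] and its deterministic predecessor for the MOOSE planner [2, Theorem 17]. Both count bounded plans up to object renaming, and we reuse that covering idea. The authors of [2] suggest that their exponential bound may be unavoidable. Theorem 4 proves this for the dependence of the rule count on $C$. Learning lifted rule lists goes back to Khardon [3]. Other guarantees concern policies for particular domains [4, 5], bounded regression width [6], or policies that search [7].

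**Local Improvement.** Temporarily undoing goals is the idea behind Korf's macro-operators [8] and the width notions of Chen and Giménez [9]. Those works concern deterministic problems. We bound only an expectation, so an improving policy may involve arbitrarily many objects and undo arbitrarily many goals.

**Relational Dynamic Programming.** Our first learner restricts first-order decision-theoretic regression [10, 11] to demonstrated actions and uses robust backups [12]. Its soundness proof combines option interruption [13] with additive drift [14]. Our additions are a truncation that is uniform over all problems, and the size bounds. The lower bounds use canonical databases [15] and the classical doubling strategy from gambling.

## 3 Problem Statement

**HL Planning.** We use the HL model of [1]. A domain $\mathcal D=\langle\mathcal P,\mathcal A\rangle$ has finitely many predicates and action schemata. A schema has a precondition and finitely many outcomes $(add_i,del_i)$, all sets of atoms over its parameters. A problem has finitely many objects, an initial state $s_0$ and a goal $G$, where states and goals are sets of facts. Applying $a$ in $s\supseteq pre(a)$ with outcome $i$ gives
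$$s^{a,i}=(s\setminus del_i(a))\cup add_i(a).$$
We write $\#s=|G\cap s|$ and $n=|G\setminus s_0|$. Every schema has at most $N\ge1$ parameters, $b\ge1$ atoms and $\nu\ge2$ outcomes. Constants in $O(\cdot)$ may depend on the domain.

**Outcome Probabilities.** HL probabilities may depend on hidden low-level details. We therefore give each schema a nonempty closed set $\Gamma_a$ of outcome distributions, with all entries at least some $p>0$. An *environment* selects a member of $\Gamma_a$ at each step, as a function of the history and the chosen action. Singletons describe known probabilities, and the largest such sets assume only the bound $p$. Put
$$\mathsf M_a[x_i]=\min_{\gamma\in\Gamma_a}\sum_i\gamma_ix_i .$$

**Rule Policies.** A *rule policy* is a finite set of rules, each with variables, a condition, a real priority and a head. The condition is a conjunction of state atoms, goal atoms, negations of these, and inequalities between variables. The head is an action, or a finite controller with a fixed first action that runs until it exits. The policy is *memoryless* if all heads are actions.

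A *grounding* is an assignment of objects that satisfies the condition. The policy executes a grounded rule of lowest priority, and fails if there is none or if the action is inapplicable. As in [1], ties are arbitrary, so a guarantee must hold for every tie-breaking and every environment. A policy *solves* a problem if it reaches the goal with probability 1. BISON policies are the memoryless ones whose conditions test only that facts lie in $s$ or in $G\setminus s$.

**Steady Progress.** Our main hypothesis is the following.

**Definition 1.** For $T\ge1$, a problem is *$T$-steady* if, for every reachable non-goal state $s$ and every environment, some policy started in $s$ reaches a state $s'$ with $\#s'>\#s$ within $T$ expected steps.

This policy may depend on the problem, on $s$ and on the environment. It may use randomness and unlimited memory.

**Example 1.** Take the pick and place domain of [1], with one destination per item, and add the goal that the robot ends where it started. Fetching a distant item undoes this goal, so goal independence fails. The problem is 6-steady: empty the gripper, move, pick, move, place and return.

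**Example 2.** An agent must search $m$ drawers in order. Each yields the desired item with probability $1/2$, except that the last does so surely. The problem is 2-steady, but every solution policy acts in $m$ states.

**Goal Independence.** A *controller* from $s$ for $g\in G\setminus s$ is a finite set $U\ni s$ of states not containing $g$, with an applicable action $\pi(u)$ for each $u\in U$, such that:

1. every successor lies in $U$ or contains $g$, in which case it is an *exit*;
2. every $u\in U$ lies on a $\pi$-path from $s$ to an exit;
3. no transition makes a true goal fact false.

Its size is $|U|$. Our proofs also apply if item 3 instead forbids other goal facts in delete lists.

**Definition 2.** The *checkpoints* of a problem form the least set that contains $s_0$ and all exits of controllers of size at most $C$ from its members. The problem has *weak $\mathrm{GI}_C$* if every non-goal checkpoint has a controller of size at most $C$ for some unachieved goal.

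The definition in [1, Appendix B.1] requires a goal-by-goal procedure to succeed in every goal order. We read it as applying to every choice of controllers within the size bound. It then implies weak $\mathrm{GI}_C$, because each checkpoint arises from some order and some choices. If it only required one successful choice, no rule policy could satisfy the theorem (Proposition 2).

**Demonstrations.** A demonstration is a goal-achieving trajectory of HL states and actions, paired with its goal. As in the proof in [1], we assume that the required HL trajectories can be demonstrated at the low level. A *batch* is a finite set of demonstrations of one problem, and a *dataset* is a finite set of batches.

## 4 Learning Lifted Policies

Both learners process each batch separately and use only demonstrated actions. For a set $A$ of ground actions, $F(A)$ denotes the facts occurring in them. To *lift over $A$* is to replace the objects of $A$ by variables that are required to be pairwise distinct.

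### 4.1 Learning Memoryless Policies via Valued Regression

Algorithm A has two parameters, a step cost $\lambda>0$ and a horizon $h$. It treats a batch in three steps.

**Step 1: value the demonstrated actions.** Set $v(u,0)=0$ for all states $u$. For $1\le j\le h$, set
$$v(u,j)=\max\Big\{0,\ \max_a\Big(-\lambda+\mathsf M_a\big[\#u^{a,i}-\#u+v(u^{a,i},j-1)\big]\Big)\Big\},\tag{1}$$
where $a$ ranges over the actions demonstrated in $u$. The value is 0 if there are none.

**Step 2: regress through all outcomes.** If $v(u,j)=0$, set $R(u,j)=A(u,j)=\emptyset$. Otherwise fix a maximising action $a$ and set
$$R(u,j)=pre(a)\cup\bigcup_i\big(R(u^{a,i},j-1)\setminus add_i(a)\big),\qquad A(u,j)=\{a\}\cup\bigcup_iA(u^{a,i},j-1).$$

**Step 3: lift.** The *status* of a fact is "not a goal", "achieved goal" or "unachieved goal". Whenever $v(u,j)>0$, emit a rule with head $a$, *value* $v(u,j)$ and priority $-v(u,j)$. Its condition says that $R(u,j)$ holds and that every fact of $F(A(u,j))$ has the status it has in $u$. Lift the rule over $A(u,j)$.

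**Generalisation without goal independence.** The following theorem is our main result.

**Theorem 1.** *Fix $\mathcal D$, $\Gamma$, $T\ge1$ and $0<\varepsilon\le1$, and let*
$$\lambda=\frac1{(1+\varepsilon)T},\qquad h=\Big\lceil e^{2bT(1+\varepsilon)/\varepsilon}\Big\rceil .$$
*There is a dataset of at most $\exp\exp\exp O(T/\varepsilon)$ demonstrations with the following property. The memoryless policy that Algorithm A learns from it, or from any dataset containing it, solves every $T$-steady problem within $(1+\varepsilon)Tn$ expected steps. At most $\exp\exp\exp O(T/\varepsilon)$ rules need be kept.*

A steady problem has no dead ends, so even a random walk solves it eventually. The content of the theorem is the time bound. It is optimal up to the factor $1+\varepsilon$, since $n$ unrelated tasks of $T$ steps each take $Tn$ steps.

The proof (Appendix B.2) cuts off an improving policy after $z$ steps. Markov's inequality is too weak here, because an unfinished run has probability up to $T/z$ and may have lost $bz$ goals. The divergence of the harmonic series supplies a good cutoff $z\le h$.

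**Corollary 1.** *For a family of problems over $\mathcal D$ and $\Gamma$, the following are equivalent.*

1. *All its problems are $T$-steady for one $T$.*
2. *One memoryless rule policy makes a net gain from every reachable non-goal state of every problem, in uniformly bounded expected time.*

### 4.2 Learning Controllers under Goal Independence

Goal-independent problems may have dead ends, so they need a different learner.

Algorithm B takes a batch with initial state $s$. For each $g\in G\setminus s$, it cuts the demonstrations at the first state containing $g$ and tests whether the preceding state-action pairs form a controller for $g$. If some test succeeds, it takes a smallest such controller $(U,\pi)$, puts $F=F(\pi(U))$, and emits one rule:

- The condition says that each fact of $F$ has the same truth value and goal membership as in $(s,G)$.
- The head plays $\pi(u)$ when the current state agrees with $u$ on $F$, and exits when $g$ holds.
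- The priority is $|U|$.

The rule is lifted over $\pi(U)$.

**Theorem 2.** *Let $c=e\,|\mathcal A|\,N^N6^b$. For every $C\ge1$ there is a dataset of at most $(cC^{N-1})^C$ batches, each with at most $C$ demonstrations, with the following property. The policy that Algorithm B learns from it, or from any dataset containing it, solves every weak $\mathrm{GI}_C$ problem within $Cp^{-C}n$ expected steps. Neither the dataset nor the policy depends on $\Gamma$.*

**Putting the learners together.** Use the rules of Algorithm B until none applies, and those of Algorithm A from then on.

**Corollary 2.** *For all $C$ and $T$, one finite dataset yields a single policy that solves every weak $\mathrm{GI}_C$ problem and every $T$-steady problem, in expected time linear in $n$.*

This class contains the class in Theorem 1 of [1]. Examples 1 and 2 show that it is larger in general.

## 5 Lower Bounds

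We next ask which features of these results are forced. The proofs are in Appendices B.4 to B.6.

**(Q1) Must BISON's rule format change?** Yes. Its rules cannot distinguish an achieved goal from any other true fact.

**Proposition 1.** *Some deterministic domain with two actions has two $\mathrm{GI}_1$ problems that no single BISON policy solves. Hence Theorem 1 of [1] is false as stated.*

**(Q2) Does goal independence require memory?** Yes, once actions are nondeterministic.

**Proposition 2.** *In some domain, no memoryless rule policy solves all $\mathrm{GI}_3$ problems. In the same domain, no rule policy solves all problems for which every goal order succeeds with some choice of controllers of size at most 2.*

**(Q3) Are triply exponentially many rules necessary?** Yes, even for subquadratic time.

**Theorem 3.** *There is a domain, whose only randomness is a fair coin, with the following property. Let $k\ge1$ and let $\Pi$ be a memoryless rule policy with fewer than $2^{2^{2^k-1}}$ rules. For every $n\ge2^k$ there is a $(2k+7)$-steady problem with $n$ goals on which $\Pi$, under some tie-breaking, takes at least $(n/2^k-1)^2$ expected steps.*

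**(Q4) Is the exponent $N-1$ optimal?** Yes, already for deterministic problems with one goal.

**Theorem 4.** *For all $N\ge2$ and $\delta>0$ there is a deterministic domain, with schema arity $N$ and predicate arity 2, such that for all large $C$ every rule policy solving its single-goal $\mathrm{GI}_C$ problems has at least $C^{(N-1-\delta)C}$ rules. Algorithm B needs at least that many batches, and Algorithm 1 of [1] needs at least that many demonstrations.*

## 6 Discussion, Limitations, and Conclusion

Finite lifted policies need neither independent goals nor small subgoal policies. Whenever problem-specific policies make steady progress, one finite rule set does so at almost the same guaranteed rate. Passing from a size bound to an expected-time bound raises the worst-case number of rules from $2^{\Theta(C\log C)}$ to a triple exponential in $T$.

**Limitations.** As in [1], our datasets are shown to exist, and the guarantees concern only the HL layer. Algorithm A is given $\Gamma$ and $T$. Steadiness rules out reachable dead ends, which we handle only under weak goal independence. The lower bounds concern conjunctive rules with arbitrary tie-breaking, and richer languages may be more concise. Theorem 3 determines the height of the tower but not the constant at its top.

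## References

[1] D. Z. Chen, T. Hofmann, T. Q. Klassen, S. A. McIlraith. Learning bilevel policies over symbolic world models for long-horizon planning. arXiv:2605.15975, 2026.

[2] D. Z. Chen, T. Hofmann, T. Q. Klassen, S. A. McIlraith. Satisficing and optimal generalised planning via goal regression. arXiv:2511.11095, 2025.

[3] R. Khardon. Learning action strategies for planning domains. *Artificial Intelligence*, 1999.

[4] T. Hofmann, H. Geffner. Learning generalized policies for fully observable non-deterministic planning domains. arXiv:2404.02499, 2024.

[5] K. Stein, C. Jain, J. Hoffmann, A. Koller. Provably complete generalized planning with LLMs. arXiv:2609.27105, 2026.

[6] J. Mao, T. Lozano-Pérez, J. B. Tenenbaum, L. P. Kaelbling. What planning problems can a relational neural network solve? arXiv:2312.03682, 2023.

[7] D. Drexler, S. Ståhlberg, M. Fritzsche, B. Bonet. Learning how to search for plans with exponentially less space. arXiv:2610.10954, 2026.

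[8] R. E. Korf. Macro-operators: a weak method for learning. *Artificial Intelligence*, 1985.

[9] H. Chen, O. Giménez. Act local, think global: width notions for tractable planning. *ICAPS*, 2007.

[10] C. Boutilier, R. Reiter, B. Price. Symbolic dynamic programming for first-order MDPs. *IJCAI*, 2001.

[11] S. Sanner, C. Boutilier. Practical solution techniques for first-order MDPs. *Artificial Intelligence*, 2009.

[12] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[13] R. S. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

[14] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 2001.

[15] A. K. Chandra, P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

## Appendix A: Summary of Definitions and Notation

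| Notation | Meaning |
|---|---|
| $N,\ b,\ \nu$ | bounds on the parameters, atoms and outcomes of a schema |
| $s^{a,i}$ | successor of $s$ under outcome $i$ of $a$ |
| $\#s,\ n$ | goals achieved in $s$, goals initially unachieved |
| $\mathsf M_a$ | least expectation over $\Gamma_a$ |
| $F(A)$ | facts occurring in the actions of $A$ |
| $\lambda,\ h$ | step cost and horizon of Algorithm A |

## Appendix B: Theory

### B.1 Counting Conditions

The bound in [1] counts sequences of actions. A condition depends only on a set of actions and a few labels, which saves a factor of about $K!$ for $K$ actions.

**Lemma 1.** *Up to renaming variables, each algorithm can emit at most $(cK^{N-1})^K$ conditions lifted over at most $K$ ground actions.*

*Proof.* Rename the objects into $\{1,\dots,NK\}$. There are at most $m=|\mathcal A|(NK)^N\ge K$ ground actions on these objects. Hence there are at most
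$$\sum_{j\le K}\binom mj\le(em/K)^K=(e|\mathcal A|N^NK^{N-1})^K$$
sets $A$. Given $A$, a condition is determined by a label on each of the at most $bK$ facts of $F(A)$. Algorithm A uses six labels, for status and membership in $R$. Algorithm B uses four. ∎

### B.2 Generalisation Result

Fix a test problem and the rules emitted by Algorithm A from any dataset. Let $V(s)$ be $\#s$ plus the largest value of a rule with a grounding in $s$, or $\#s$ if there is no such rule.

**Lemma 2 (drift).** *Every state satisfies $\#s\le V(s)\le|G|$. If the policy selects $a'$ in $s$, then $a'$ is applicable and*
$$\mathsf M_{a'}\big[V(s^{a',i})\big]\ge V(s)+\lambda .$$

*Proof.* First, $R(u,j)\subseteq u$ by induction on $j$, because $pre(a)\subseteq u$ and $u^{a,i}\setminus add_i(a)\subseteq u$.

Let the rule for $(u,j)$, with head $a$, have a grounding $\theta$ in $s$. View $\theta$ as an injection from the objects of $A(u,j)$ to test objects, so that it is also injective on facts. The action $\theta a$ is applicable since $pre(a)\subseteq R(u,j)$. Write $u_i=u^{a,i}$ and $s_i=s^{\theta a,i}$.

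Each $f\in F(A(u,j))$ has the same status in $u$ as $\theta f$ has in $s$. The same effects act on both sides, so this remains true of $u_i$ and $s_i$. No other fact changes. Thus
$$\#s_i-\#s=\#u_i-\#u,$$
with each side counted against its own goal.

A fact of $R(u_i,j-1)$ lies in $u_i$. It is therefore either added by outcome $i$, or lies in $R(u,j)$ and is not deleted. Hence $\theta R(u_i,j-1)\subseteq s_i$. So if $v(u_i,j-1)>0$, a restriction of $\theta$ grounds the rule for $(u_i,j-1)$ in $s_i$. In every case,
$$V(s_i)\ge\#s_i+v(u_i,j-1).\tag{2}$$
Equation (1) gives
$$\#s+v(u,j)+\lambda=\mathsf M_a\big[\#s_i+v(u_i,j-1)\big].\tag{3}$$

Each term in the bracket of (3) is at most $|G|$: trivially when $v(u_i,j-1)=0$, and by induction on $j$ otherwise. Hence $\#s+v(u,j)\le|G|$, and so $V\le|G|$. For the selected rule, the left side of (3) is $V(s)+\lambda$, and (2) completes the proof. ∎

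Define $w(s,j)$ by recursion (1) in the test problem, with $a$ ranging over all applicable actions.

**Lemma 3 (uniform truncation).** *With $\lambda$ and $h$ as in Theorem 1, $w(s,h)>0$ in every reachable non-goal state $s$ of a $T$-steady problem.*

*Proof.* Consider the following environment for runs $x_0=s,x_1,\dots$. When $a$ is played in $x$ at time $t<h$, it selects a distribution attaining
$$\mathsf M_a\big[\#x^{a,i}+w(x^{a,i},h-t-1)\big].$$
Its later choices are arbitrary. By the recursion for $w$, under any policy the process
$$\#x_t-\lambda t+w(x_t,h-t),\qquad0\le t\le h,$$
is a supermartingale.

Take the policy that Definition 1 provides for this environment. Let $\tau$ be the first time with $\#x_\tau>\#s$, so that $\mathbb E\tau\le T$. Fix $z\in\{1,\dots,h\}$ and stop at $\tau\wedge z$. The net gain is at least 1 if $\tau\le z$. Otherwise it is at least $-bz\ge1-2bz$. Since $w\ge0$, optional stopping gives
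$$w(s,h)\ \ge\ 1-2bz\Pr(\tau>z)-\lambda T\ =\ \frac{\varepsilon}{1+\varepsilon}-2bz\Pr(\tau>z).\tag{4}$$

Let $\eta=\sum_{z=1}^h1/z$, so $\eta>\ln h$. Since $\sum_{z=1}^h\Pr(\tau>z)\le T$, some $z\le h$ satisfies $z\Pr(\tau>z)\le T/\eta$. The choice of $h$ gives $2bT/\eta<\varepsilon/(1+\varepsilon)$. For this $z$, the right side of (4) is positive. ∎

*Proof of Theorem 1.* We construct the dataset and then bound the time.

Let $s$ be a reachable non-goal state of a $T$-steady problem. Grow a tree from $(s,h)$. At a node $(x,j)$ with $w(x,j)>0$, choose a maximising action $a$ and create the children $(x^{a,i},j-1)$. The tree has at most $K=\nu^h$ leaves. By repeated use of steadiness, the goal is reachable from each leaf. Extend each branch to the goal. This gives a batch for the problem with initial state $s$.

On this batch, induction on $j$ gives $v(x,j)\ge w(x,j)$ at every node of the tree. By Lemma 3, Algorithm A emits a rule for $(s,h)$, and the original objects ground it in $s$. Moreover $|A(s,h)|\le K$.

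Let the problem and $s$ vary. By Lemma 1, these rules have at most $(cK^{N-1})^K$ different conditions. Keep one batch for each condition. The resulting dataset has at most
$$K(cK^{N-1})^K\le\exp\exp\exp O(T/\varepsilon)$$
demonstrations. With this dataset, or any larger one, some rule has a grounding in every reachable non-goal state of every $T$-steady problem.

Run the learned policy on such a problem, and let $\tau$ be the time at which it reaches the goal. For every environment, tie-breaking and $t$, Lemma 2 gives
$$|G|\ \ge\ \mathbb E\,V(s_{t\wedge\tau})\ \ge\ \#s_0+\lambda\,\mathbb E[t\wedge\tau].$$
Letting $t\to\infty$ yields $\mathbb E\tau\le n/\lambda=(1+\varepsilon)Tn$.

Finally, among rules with the same condition, keep one of largest value. This only restricts the tie-breaking, and by Lemma 1 it leaves at most $(cK^{N-1})^K$ rules. ∎

*Proof of Corollary 1.* Item 2 implies item 1 by definition. Conversely, run the policy of Theorem 1 from $s$ until the first net gain, at time $\rho$. Let $v_{\max}$ be an upper bound on its rule values. Up to and including time $\rho$, we have $V\le\#s+b+v_{\max}$. The preceding argument gives $\mathbb E\rho\le(b+v_{\max})/\lambda$. ∎

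### B.3 Goal Independence

*Proof of Theorem 2.* Suppose a rule comes from a controller $(U,\pi)$ for $g$ and has a grounding $\theta$ in $(s',G')$. Let $F=F(\pi(U))$. Then $g\in F$, and all states of the controller agree outside $F$. The map
$$u\mapsto\theta(u\cap F)\cup(s'\setminus\theta F)$$
is therefore injective on these states. It sends the starting state to $s'$, preserves applicability and commutes with every outcome. Also, $\theta$ preserves goal membership on $F$. So the grounded head is a controller from $s'$ for $\theta g$, of size equal to the rule's priority.

Now take a non-goal checkpoint $s$ of a weak $\mathrm{GI}_C$ problem, and a controller $(U,\pi)$ from $s$ with $|U|\le C$. For each $u\in U$, take a path from $s$ through $u$ to an exit. Continue it to the goal using further controllers. From this batch, Algorithm B emits a rule of priority at most $C$ that has a grounding in $s$. Keep one batch for each condition arising in this way. Lemma 1 bounds their number.

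With this dataset, or any larger one, the rule selected at a non-goal checkpoint has priority at most $C$. Its exits are therefore checkpoints with strictly more achieved goals, so at most $n$ controllers are run. From any of its states, a controller exits within $C$ steps with probability at least $p^C$. Its expected duration is thus at most $Cp^{-C}$. ∎

*Proof of Corollary 2.* Take the union of the two datasets. A weak $\mathrm{GI}_C$ problem is solved in the first phase. In a steady problem, each controller of the first phase gains a goal, loses none, and has expected duration bounded independently of the problem. If the second phase begins, it does so in a reachable state, from which the problem is still $T$-steady. Theorem 1 then applies. ∎

### B.4 Necessity of Goal Tests and Memory

*Proof of Proposition 1.* Use nullary facts $g,h_1,h_2$. For $i=1,2$, the action $a_i$ requires $h_1$ and $h_2$, adds $g$, and deletes $h_{3-i}$. Problem $i$ has $s_0=\{h_1,h_2\}$ and $G_i=\{g,h_i\}$. In either goal order, $a_i$ achieves $g$ and preserves $h_i$, so the problem is $\mathrm{GI}_1$.

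The two problems share both $s_0$ and $G_i\setminus s_0=\{g\}$. A BISON policy can therefore select the same actions in both. But $a_i$ makes problem $3-i$ unsolvable. ∎

*Proof of Proposition 2.* For $X\in\{L,R\}$, use the following actions.

- $toss_X$ requires and deletes $hint_X$. Its two outcomes add $fork$ and $mode_X$, respectively.
- $pick_X$ requires and deletes $fork$, and adds $mode_X$.
- $use_X(x,y)$ requires $mode_X$, $todo(x)$ and $fuel_X(y)$. It deletes the last two and adds $done(x)$.

Problem $P_X$ starts with $hint_X$ and three disjoint groups of objects: $n$ with $todo$, $n$ with $fuel_X$, and $n-1$ with the other fuel. The goal is that all $todo$ objects are done.

A controller from the initial state must contain that state, the $fork$ state and the $mode_X$ state. It has size at most 3 only if it plays $pick_X$, and such a controller exists for every goal. At all later checkpoints the mode is $X$, with as much $X$-fuel as there are open goals. So $P_X$ is $\mathrm{GI}_3$.

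Let $n$ exceed the number of variables in every rule. Any assignment in the $fork$ state of $P_L$ can be reproduced in that of $P_R$ with objects of the same kinds, and conversely. The same first actions can thus be selected in both states. Each choice fails in one of them, for lack of fuel. The $fork$ state is reached with positive probability, which proves the first claim.

For the second claim, use the two $fork$ states as initial states. In each, every goal order succeeds with controllers of size at most 2. ∎

### B.5 The Triple Exponential Lower Bound

*Proof of Theorem 3.* The agent gambles with its achieved goals. Only one casino is favourable, and recognising it takes many rules.

**The domain.** Every action requires $at(u)$ and replaces it by $at(v)$, except as stated for $flip$.

| Action | Further preconditions | Further effects |
|---|---|---|
| $enter(u,v)$ | $entry(v)$ | none |
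| $pay(u,v,x,y)$ | $P(u,v),\ top(x),\ down(x,y)$ | delete $top(x),done(x)$; add $top(y)$ |
| $earn(u,v,x,y)$ | $E(u,v),\ top(x),\ up(x,y)$ | delete $top(x)$; add $top(y),done(y)$ |
| $flip(u,v,v')$ | $coin(u,v,v')$ | move to $v$ or $v'$, each with probability $1/2$ |
| $pass_d(u,v)$, $d\in\{0,1\}$ | $door_d(u,v)$ | none |

**The problems.** Take objects $x_0,\dots,x_n$ with the facts $up(x_i,x_{i+1})$, $down(x_{i+1},x_i)$ and $down(x_0,x_0)$. Initially $top(x_0)$ holds. The goal is $\{done(x_1),\dots,done(x_n)\}$. In a reachable state with $top(x_i)$, exactly $i$ goals hold, and we call $i$ the *wealth*. Earning raises it by one. Paying lowers it by one, but is free at wealth 0.

Let $L=2^{2^k}$ and $\sigma\in\{0,1\}^L$. The *casino* $H_\sigma$ is a tree on new objects, with rounds $0,\dots,k$.

- Round $j$ starts with a chain of $2^j$ $P$-edges. The start of round 0 is the entry.
- For $j<k$, this chain ends at a coin. One side leads to a chain of $2^{j+1}$ $E$-edges, and the other to round $j+1$.
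- For $j=k$, it ends at the root of a complete binary tree of coins of depth $2^k$. Leaf $\ell$ has a door of type $\sigma_\ell$, leading to its own chain of $2^{k+1}$ $E$-edges.

A *decoy* is a copy of $H_\sigma$ that keeps any subset of its facts containing at most $L/2$ doors. Let $q$ bound the number of variables in the rules of $\Pi$. The problem contains $H_\sigma$ and $q+2$ disjoint copies of every decoy. The agent starts at an additional isolated object.

**Steadiness.** From any reachable non-goal state, enter $H_\sigma$ and follow its edges until the wealth exceeds its starting value. A win in round $j$ offers $2^{j+1}$ after at most $2^{j+1}-1$ has been paid, and round $k$ always wins. Round $j$ is reached with probability $2^{-j}$. The expected time is therefore at most
$$1+\sum_{j<k}2^{-j}(2^{j+1}+1)+2^{-k}(2^{k+2}+1)\le2k+7 .$$

**Choosing $\sigma$.** Call atoms with predicate $entry$, $P$, $E$, $coin$ or $door_d$ *casino atoms*. For a rule $r$ with head $enter(u,v)$, let $X_r$ be the set of variables connected to $v$ through its positive casino atoms, including $v$. Say that $r$ *recognises* $\sigma$ if some assignment of $X_r$ sends $v$ to the entry, satisfies these atoms in $H_\sigma$, and uses more than $L/2$ doors.

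All $H_\sigma$ coincide when door types are ignored. In that common tree, a fact is determined by its predicate and the object in any one given position. By connectedness, the assignment of $X_r$ is unique and independent of $\sigma$. Hence all $\sigma$ recognised by $r$ agree on more than $L/2$ positions, so there are at most $2^{L/2}$ of them. Since $\Pi$ has fewer than $2^{L/2}$ rules, we can fix a $\sigma$ that no rule recognises.

**Breaking ties.** Suppose the agent is outside $H_\sigma$, and a selected rule $r$ with grounding $\theta$ would enter it. Then $\theta$ maps $X_r$ into $H_\sigma$, and $u\notin X_r$. The images of the positive casino atoms on $X_r$, together with the entry fact, form a decoy. Some copy of this decoy contains neither the agent nor an object in the range of $\theta$. Reassign $X_r$ to the corresponding objects of that copy.

The condition of $r$ remains true:

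- A positive atom that mentions $X_r$ is a casino atom entirely within $X_r$, because objects of $H_\sigma$ occur in no other state or goal fact. It holds in the copy.
- A true fact that mentions the copy lies entirely within it and has a true counterpart in $H_\sigma$. No goal mentions the copy. So no negated atom is violated.
- Distinct objects remain distinct.

The new grounding has the same priority and enters a decoy. Ties can therefore be broken so that the agent never enters $H_\sigma$.

**Decoys are slow.** Define $\varphi\in[0,2^{k+1}]$ on the objects of a decoy according to their positions in $H_\sigma$.

- In the final binary tree, $\varphi$ is $2^{k+1}$ times the fraction of leaves below that keep their doors. At the root this is at most $2^k$.
- Elsewhere on a $P$-chain, $\varphi$ is the distance from the start of the chain.
- On an $E$-chain, $\varphi$ is the distance to the end of the chain.

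Put $\varphi=0$ at the starting object. Let $W$ be the wealth plus $\varphi$ at the agent's position.

A flip changes $W$ by an amount $D$ with mean zero and $|D|\le2^k$. No other action increases $W$, except a free payment, after which $W\le2^k$. Let $Y=((W-2^k)_+)^2$. Since $((y+D)_+)^2\le(y_++D)^2$ for all real $y$, each step increases $Y$ by at most $4^k$ in expectation.

Initially $Y=0$, and at the goal $Y\ge(n-2^k)^2$. Let $\tau$ be the time to reach the goal, with $\tau=\infty$ on failure. If $\mathbb E\tau$ is finite, stopping at $t\wedge\tau$ and applying Fatou's lemma gives $(n-2^k)^2\le4^k\,\mathbb E\tau$. In either case $\mathbb E\tau\ge(n/2^k-1)^2$. ∎

### B.6 The Optimal Exponent

*Proof of Theorem 4.* Fix an integer $q\ge2$ with $1/q<\delta$, and put $k=q(N-1)$.

**The domain.** The goal is $won$. There are binary predicates $c_1,\dots,c_k$ and the following actions.

- $choose(x)$ requires $start$ and $root(x)$. It deletes $start$ and adds $run$ and $sel(x)$.
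- $base(x)$ requires $run$ and $leaf(x)$, and adds $ok_q(x)$.
- For $1\le j\le q$, $step_j(x,y_1,\dots,y_{N-1})$ adds $ok_j(x)$. It requires $run$, and $ok_{j-1}(x)$ if $j>1$. For each $l$, it also requires $c_{(j-1)(N-1)+l}(x,y_l)$ and $ok_q(y_l)$.
- $finish(x)$ requires $sel(x)$ and $ok_q(x)$, and adds $won$.

A *database* is a finite set of objects with $root$, $leaf$ and $c_l$ facts. We consider initial states consisting of a database and $start$.

An object $x$ *spells* the term $\bot$ if $leaf(x)$ holds. It spells $f(t_1,\dots,t_k)$ if, for each $l$, some $y$ with $c_l(x,y)$ spells $t_l$. Call $x$ *good* if it is a root and spells some term. By induction on derivations and on terms, $ok_q(x)$ can be derived exactly when $x$ spells a term. The first action of a plan must be $choose(x)$, and it can be completed exactly when $x$ is good.

**Many short plans.** Let $m=\lfloor(C-3)/q\rfloor$. Consider the databases $H$ on $\{0,\dots,m\}$ in which 0 is the only leaf and has no children, and $m$ is the only root. Each $i\ge1$ has exactly one $c_l$-child for each $l$. All its children are smaller than $i$, and its $c_1$-child is $i-1$. There are $(m!)^{k-1}$ such databases.

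Object $i$ spells exactly one term, and that term has height $i$. The term $t_H$ spelled by $m$ determines $H$: following first arguments recovers the term of each $i$, and the heights of its arguments identify its children.

Any initial state containing $H$ has a plan of $qm+3\le C$ steps. As there is only one goal, the problem is $\mathrm{GI}_C$.

**Each database needs its own rule.** Let $\Pi$ solve all these problems. Consider only its rules that have a grounding in some initial state. For such a rule $r$, let $Q_r$ be the database whose objects are its variables and whose facts are its positive database atoms.

The identity assignment grounds $r$ in every initial state that has $Q_r$ as a disjoint part. Indeed, the positive database atoms hold by construction. Literals over other predicates, and all goal literals, have the same truth values in all initial states and under all assignments. Negated database atoms and inequalities hold because $r$ is satisfiable.

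Call $r$ *informed* if $Q_r$ has a good object, and in that case fix a term $t_r$ spelled by one.

Given $H$, form the disjoint union of $H$ and all $Q_r$ with $r$ uninformed. Its only good object is the root of $H$. Let $r$ be a rule selected in the corresponding initial state.

If $r$ were uninformed, its identity grounding could also be selected. The first action would then be inapplicable or would choose an object that is not good, and $\Pi$ would fail. So $r$ is informed. Its grounding preserves the facts of $Q_r$, and hence maps a good object spelling $t_r$ to another. It follows that $t_r=t_H$.

Thus $\Pi$ has at least $(m!)^{k-1}$ rules whose first action is $choose$. Since
$$\ln\big((m!)^{k-1}\big)=\Big(N-1-\frac1q\Big)C\ln C-O(C),$$
this number exceeds $C^{(N-1-\delta)C}$ for large $C$.

Algorithm B emits at most one rule per batch. In a deterministic domain, Algorithm 1 of [1] emits at most one rule per demonstrated step, and $choose$ occurs at most once per demonstration. Both dataset bounds follow. ∎
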